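# The Price of Predictive Parity under One-Sided Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner who accepts or rejects applicants and observes labels only for those it accepts. In every round, the success rate among accepted applicants must be equal across groups up to a slack $\epsilon$, a requirement known as *predictive parity*. For equal false positive rates, the optimal regret over $T$ rounds is known to be of order $\sqrt T+\epsilon^{-2}$. We determine the corresponding tradeoff for predictive parity, whose fair policies form a non-convex set. Given a finite class $\mathcal H$ and one fair baseline, the minimax regret of learners whose decisions ignore group membership is
$$\tilde\Theta\big(\min\{T,\ \sqrt{T\ln|\mathcal H|}+\epsilon^{-3}\ln|\mathcal H|\}\big).$$
If decisions may depend on the group during an initial exploration period, $\epsilon^{-3}$ improves to $\epsilon^{-2}$, and this exponent is also optimal. Both upper bounds come from one oracle-efficient algorithm, built on the good-and-exploratory policy elimination that Xu, Qiao and Wang developed for fair pricing.

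## 1 Introduction

Classification from one-sided feedback goes back to the apple tasting problem of Helmbold et al. (2000). In its statistical version, a lender meets applicants as follows.

> **Online classification with one-sided feedback.** For $t=1,\dots,T$:
> 1. The learner announces a randomized acceptance policy $\pi_t$.
> 2. An applicant arrives with features $x_t$, group $a_t$ and hidden label $y_t\in\{0,1\}$.
> 3. The applicant is accepted with probability $\pi_t(x_t,a_t)$.
> 4. The label is revealed only if the applicant was accepted.

Bechavod et al. (2019) asked how much regret it costs to satisfy a statistical fairness constraint in every round of this process. They answered the question for equal false positive or false negative rates: slack $T^{-\alpha}$ costs regret of order $T^{2\alpha}$ for $\alpha\in[1/4,1/2]$. Their method also covers statistical parity.

One standard criterion is left out. *Predictive parity* (Chouldechova, 2017) asks that accepted applicants succeed equally often in all groups. It is a natural criterion under one-sided feedback, since a lender can audit it from its own records. However, the earlier method uses two facts: accepting everybody is fair, and mixtures of fair policies are fair. Simpson's paradox destroys both.

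**Example 1.** Half of the applicants are of an *old* type and half are of a *new* type.

| Type | Share in Group 1 | Share in Group 2 | Success rate in either group |
|---|---|---|---|
| old | $1/4$ | $3/4$ | $1/2$ |
| new | $3/4$ | $1/4$ | $3/4$ |

Accepting only old applicants is perfectly fair, and so is accepting only new ones. Accepting everybody, or mixing the two policies equally, gives success rates $11/16$ and $9/16$ in the two groups.

This suggests a cubic cost. A group-blind lender who starts from the old policy can give only an $O(\epsilon)$ share of its loans to new applicants. It may need $\epsilon^{-2}$ of their labels before it can safely switch.

Xu, Qiao and Wang (2022) met the same kind of constraint in dynamic pricing. Their *substantive fairness* equates expected prices conditional on acceptance. They handle its non-convexity by keeping a conservative set of candidate policies and running a few *good-and-exploratory* members, one at a time, whose data evaluate all the others. We carry this idea over to classification with an arbitrary finite hypothesis class.

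**Summary of Results.** We prove three statements.

- An oracle-efficient algorithm is fair in every round and has regret $\tilde O(\sqrt{T\ln|\mathcal H|}+\epsilon^{-3}\ln|\mathcal H|)$. With temporary group-dependent exploration, $\epsilon^{-3}$ becomes $\epsilon^{-2}$ (Theorem 1).
- Every fair learner has regret $\Omega(\min\{T,\sqrt{T\ln|\mathcal H|}+\epsilon^{-2}\})$ (Theorem 2).
- Every fair group-blind learner has regret $\Omega(\min\{T,\epsilon^{-3}\ln|\mathcal H|\})$ (Theorem 3).

For a class of fixed size, and up to logarithms, the rates compare as follows.

| Constraint | Optimal regret (capped at $T$) | Least slack allowing $\sqrt T$ regret |
|---|---|---|
| Equal false positive rates (Bechavod et al., 2019) | $\sqrt T+\epsilon^{-2}$ | $T^{-1/4}$ |
| Predictive parity, group-aware | $\sqrt T+\epsilon^{-2}$ | $T^{-1/4}$ |
| Predictive parity, group-blind | $\sqrt T+\epsilon^{-3}$ | $T^{-1/6}$ |

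**Technical Novelty.** Xu et al. control cumulative unfairness, so they can run a candidate before knowing that it is fair. We have to dilute each candidate with the baseline. Ordinary mixing may permit only a weight of order $\epsilon$. We show that a group-wise normalization permits a weight of order $\epsilon/u$ for a candidate whose excess unfairness is at most $u$, so exploration accelerates as the estimates improve.

For the cubic lower bound, we build an instance whose fair blind policies lie in two separated regions. The first yields almost no information, and landing in the second requires knowing $\Omega(\ln|\mathcal H|)$ bits about the instance.

## 2 Related Works

**Fairness with Partial Feedback.** The closest work is Bechavod et al. (2019), whose protocol and benchmark we follow. Their oracle-efficient regret bound for equal false positive rates is $\tilde O((\sqrt T+\epsilon^{-2})\ln|\mathcal H|)$. Bechavod and Roth (2023) and Bechavod (2024) treat individual fairness under one-sided feedback. Pasteris et al. (2024) enforce statistical parity in each round of a bandit problem. Keswani et al. (2024) explore while keeping the false discovery rate below a fixed level, which is a linear constraint on the policy. We know of no earlier regret bound for predictive parity enforced in every round.

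**Predictive Parity in Batch Learning.** Baumann et al. (2022) and Zeng et al. (2022) describe optimal rules under predictive parity. Celis et al. (2019) reduce ratio constraints to linear ones by gridding the value of the ratio, and we use that reduction. Lipton et al. (2018) study how group blindness affects the best attainable classifier. Our separation is about the speed of learning, since blind and aware learners face the same benchmark.

**Policy Elimination and Safe Exploration.** Our overall design comes from Xu et al. (2022). Elimination with low-variance exploration over a policy class is due to Dudík et al. (2011), and our greedy selection resembles the cover construction of Agarwal et al. (2014). The biased importance weights are a form of implicit exploration (Neu, 2015). Mixing with a safe baseline is common in conservative exploration (e.g., Li et al., 2023). Our normalization applies the transformation of Charnes and Cooper (1962) within each group.

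## 3 Problem Setup

**Problem Description.** Triples $(x_t,a_t,y_t)$ are drawn independently from an unknown distribution $\mathbb D$, with $a_t\in\{1,\dots,G\}$ and $G\ge2$. Write $z=(x,a)$. A *policy* is a function $\pi(z)\in[0,1]$. Applicant $t$ is accepted if $U_t<\pi_t(z_t)$, where $U_t$ is the learner's independent uniform draw from $[0,1)$. The learner sees $z_t$ in every round.

A policy is *blind* if it depends on $x$ alone. A *blind learner* deploys only blind policies, although it may use the groups of past applicants for estimation. An *aware learner* may deploy any policy. We are given a finite class $\mathcal H$ of $\{0,1\}$-valued policies, with convex hull $\Delta(\mathcal H)$. No realizability is assumed.

**Key Quantities.** For each group $g$, let
$$A_g(\pi)=\mathbb E[\pi(z)\mathbf 1\{a=g\}],\qquad B_g(\pi)=\mathbb E[\pi(z)\,y\,\mathbf 1\{a=g\}],\qquad P_g(\pi)=\frac{B_g(\pi)}{A_g(\pi)}.$$
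Thus $P_g$ is the success rate among accepted members of group $g$.

**Definition 1 (Reward).** $R(\pi)=\mathbb E[\pi(z)(2y-1)]$. This equals the accuracy of $\pi$ minus the constant $\Pr[y=0]$.

**Definition 2 (Predictive Unfairness).** $S(\pi)=\max_gP_g(\pi)-\min_gP_g(\pi)$. For a tolerance $\gamma\ge0$ and an acceptance floor $\rho>0$, set
$$\mathcal F(\gamma,\rho)=\{\pi:\ \min_gA_g(\pi)\ge\rho,\ S(\pi)\le\gamma\}.$$

**Definition 3 (Regret).** Let $\pi_*$ maximize $R$ over $\Delta(\mathcal H)\cap\mathcal F(\gamma,\rho)$. Then
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(R(\pi_*)-R(\pi_t)\big).$$
Individual terms may be negative. Exact predictive parity is the case $\gamma=0$.

**Goal of Algorithm Design.** Fix $\epsilon,\delta\in(0,1)$. A policy is *admissible* if it lies in $\mathcal F(\gamma+\epsilon,\rho/2)$. A learner is *$(\epsilon,\delta)$-fair* if, for every $\mathbb D$ satisfying Assumption 1, all of $\pi_1,\dots,\pi_T$ are admissible with probability at least $1-\delta$. We seek the smallest regret of such a learner.

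**Technical Assumptions.** The floor $\rho$ keeps the ratios defined, and $\tilde O$ treats it as a constant. We make one further assumption.

**Assumption 1 (Fair Baseline).** The learner knows a policy $\pi_0\in\Delta(\mathcal H)\cap\mathcal F(\gamma,\rho)$.

Some prior knowledge is necessary, because no first-round policy is fair for all distributions. In Bechavod et al. (2019), the constant classifiers play this role.

## 4 Algorithm

Algorithm 1, Diluted Policy Elimination (DPE), has a *plain* mode and a *normalized* mode. Its parameters are
$$L=\Big\lceil\ln\frac{4G|\mathcal H|T}{\delta}\Big\rceil,\quad \ell=34+5\lceil\log_2T\rceil,\quad \xi=\frac{\rho\epsilon}{32},\quad e_k=\frac{\ell}{2^k},\quad s_k=\frac{2(e_k+\xi)}{\rho}.$$
Let $k_*$ be the least $k$ with $e_k\le\xi$, and let $\mathcal V$ be the set of multiples of $\epsilon/4$ in $[0,1]$.

> **Algorithm 1: Diluted Policy Elimination** (halted after round $T$)
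>
> **Before epochs.** Deploy $\pi_0$ for $\lceil L/\xi^2\rceil$ rounds. Let $\hat A_g$ be the empirical version of $A_g$ on these rounds. Set
> $$\mathcal C_1=\{(\pi,v)\in\Delta(\mathcal H)\times\mathcal V:\ \hat A_g(\pi)\ge\rho-\xi\text{ for all }g\}.$$
>
> **For epoch $k=1,2,\dots$**, let $M=2^k$ and let $\Pi_k$ be the set of policies appearing in $\mathcal C_k$.
>
> 1. **Survey.** Set $w_0=1$. For $j=1,\dots,M$:
>    - For $ML$ rounds, deploy $\pi_0$ if $k\le k_*$, and any member of $\Pi_k$ otherwise. Let $\hat{\mathbb E}_j$ be the average over these rounds.
>    - Choose $\mu_j\in\arg\max_{\pi\in\Pi_k}\hat{\mathbb E}_j[\pi(z)w_{j-1}(z)]$.
>    - Set $N_j=\mu_1+\dots+\mu_j$ and $w_j(z)=1/(1+\lceil N_j(z)\rceil)$.
> 2. **Measure.** For $j=1,\dots,M$, deploy the dilution $\tilde\mu_j$ for $ML/\lambda_k$ rounds (Section 4.1). Mark round $t$ if $U_t<\lambda_k\mu_j(z_t)$.
> 3. **Estimate.** Define
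> $$\hat Q_\phi(\pi)=\frac1{ML}\sum_{t\text{ marked in epoch }k}w_M(z_t)\,\pi(z_t)\,\phi(z_t,y_t).$$
> Put $\hat P_g=\hat Q_{y\mathbf 1\{a=g\}}/\hat A_g$ and $\hat R=\hat Q_y-\hat Q_{1-y}$.
> 4. **Eliminate.** Let $\mathcal C_{k+1}$ contain the pairs $(\pi,v)\in\mathcal C_k$ that pass the following test.
>    - If $k\le k_*$: $\hat P_g(\pi)\in[v-s_k,\ v+\gamma+\epsilon/4+s_k]$ for all $g$.
>    - If $k>k_*$: $\hat R(\pi)\ge\max_{\Pi_k}\hat R-4e_k$.
>
> If $\pi_0\notin\Pi_1$, or a candidate set becomes empty, deploy $\pi_0$ from then on.

### 4.1 Algorithm Components

**Good-and-Exploratory Policies.** In pricing, one can select a representative for each price. Here the feature space may be infinite. We therefore pick each $\mu_j$ to accept the applicants whom its predecessors covered least. Each representative is deployed in its own batch, because a mixture of them could be unfair.

**Dilution.** For $k>k_*$, we take $\tilde\mu=\mu$ and $\lambda_k=1$. For $k\le k_*$, the plain mode uses
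$$\tilde\mu=(1-\lambda_k)\pi_0+\lambda_k\mu,\qquad 1/\lambda_k=\lceil4/(\rho\epsilon)\rceil.\tag{1}$$
The normalized mode sets $\beta_k=\xi/(3e_k)$ and uses
$$\tilde\mu(x,g)=(\rho-\xi)\left[(1-\beta_k)\frac{\pi_0(x,g)}{\hat A_g(\pi_0)}+\beta_k\frac{\mu(x,g)}{\hat A_g(\mu)}\right],\qquad 1/\lambda_k=\lceil2/(\rho\beta_k)\rceil.\tag{2}$$
Under (2), the candidate supplies nearly the same share $\beta_k$ of the accepted applicants in every group. This removes the effect seen in Example 1.

For $k\le k_*$ we have $e_k>\xi/2$, so $\beta_k<2/3$. Both denominators in (2) lie in $[\rho-\xi,1]$, so $\tilde\mu$ is a valid policy. In all cases $\tilde\mu\ge\lambda_k\mu$, and hence the labels of marked rounds are observed.

**Policy Eliminations.** The first $k_*$ epochs eliminate on fairness only, and later epochs eliminate on reward only. Because the two tests are separated, we need no bound on how much reward a relaxed constraint can gain. The algorithm of Xu et al. takes such a bound as an input.

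### 4.2 Computational Cost

Suppose that $\gamma,\epsilon,\rho$ are rational and that an oracle returns $\arg\max_{h\in\mathcal H}\sum_tc_th(z_t)$ for given weights $c_t$. This is the cost-sensitive oracle of Bechavod et al. (2019).

For fixed $v$, each optimization in DPE is a linear program with $O(G\log T)$ rows and one column per hypothesis. Its data have polynomial encoding length, and one oracle call separates over its dual. The ellipsoid method solves a linear program with these properties in polynomial time, either detecting infeasibility or returning an optimum of polynomial support (Grötschel et al., 1988, Chapter 6).

DPE solves $O(T/\epsilon)$ such programs. It therefore runs in oracle-polynomial time despite the non-convex constraint.

## 5 Regret and Unfairness Analysis

### 5.1 Regret Upper Bound

**Theorem 1 (Regret and Fairness).** *There is a universal constant $C$ such that, for $T\ge2$, the following holds with probability at least $1-\delta$. Every policy deployed by DPE is admissible, and*
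$$\mathrm{Reg}_T\le C\left(\sqrt{TL}\,\log T+\frac{L\log^2T}{\rho^3\epsilon^{p}}\right),$$
*where $p=3$ in the plain mode and $p=2$ in the normalized mode.*

*The plain mode deploys only members of $\Delta(\mathcal H)$. The normalized mode does so after its first $CL\log^2T/(\rho^3\epsilon^2)$ rounds.*

*Proof sketch.* A logarithmic potential shows that the representatives cover all candidates, so epoch $k$ evaluates each candidate to accuracy $O(e_k)$. Dilution keeps the first $k_*$ epochs admissible, and their total length gives the second term. Afterwards all candidates are admissible, and elimination on reward gives the first term. The full proof is in Appendix A.1.

**Remark.** If $\mathcal H$ is blind, the plain mode is a blind learner. The normalized mode then uses the group in its decisions only during initial exploration.

### 5.2 Regret Lower Bound

In both lower bounds we take $G=2$, $\rho=1/16$, $0\le\gamma\le1/200$, $0<\epsilon\le1/200$ and $\delta\le1/8$. The integers $d,T\ge1$ are arbitrary, and $c>0$ is a universal constant. Learners may randomize, know the law of $z$, and deploy policies outside $\Delta(\mathcal H)$.

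**Theorem 2 (All Learners).** *There are a blind class with $|\mathcal H|\le2^d+3$ and a baseline such that, for every $(\epsilon,\delta)$-fair learner, each bound below holds with probability at least $1/8$ under some $\mathbb D$ satisfying Assumption 1:*

*(a) $\mathrm{Reg}_T\ge c\min\{T,\sqrt{dT}\}$;*

*(b) $\mathrm{Reg}_T\ge c\min\{T,\epsilon^{-2}\}$;*

*(c) $\mathrm{Reg}_T\ge cT$, provided that $T\le cd/\epsilon^2$.*

Parts (a) and (b) show that the normalized mode is optimal in $T$ and $\epsilon$ up to logarithms. Part (c) shows that a learning period of order $\epsilon^{-2}\ln|\mathcal H|$ is unavoidable. The proof is in Appendix A.2.

### 5.3 Regret Lower Bound for Blind Learners

**Theorem 3 (Blind Learners).** *There are a blind class with $|\mathcal H|\le2^d+3$ and a baseline such that every blind $(\epsilon,\delta)$-fair learner satisfies*
$$\mathrm{Reg}_T\ge c\min\{T,\ d/\epsilon^3\}$$
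*with probability at least $1/8$, and also in expectation, under some $\mathbb D$ satisfying Assumption 1.*

Together with Theorem 2(a), this matches the plain mode in $T$, $\epsilon$ and $\ln|\mathcal H|$ simultaneously. At $\epsilon=T^{-1/3}$ and fixed $d$, blind learners have linear regret, while DPE's normalized mode has regret $\tilde O(T^{2/3})$ on the same instances.

The construction, given in Appendix A.3, has three properties.

- The benchmark is optimal among all blind policies, so early losses cannot be recovered.
- Admissible policies near the baseline lose a constant per round and gain only $O(\epsilon^3)$ information.
- Every other admissible blind policy is strongly correlated with a hidden $d$-bit vector.

## 6 Discussion

**Remaining Gaps.** We have not optimized the logarithmic factors or the dependence on $\rho$. For aware learners with $d/\epsilon^2\ll T\ll d/\epsilon^4$, where $d\asymp\ln|\mathcal H|$, our bounds do not determine the exact dependence on $d$.

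**Pooling over Time.** Our guarantee concerns each deployed policy, and DPE holds each policy fixed for a whole batch. Records pooled across batches may still exhibit Simpson's paradox. Requiring parity of the pooled record as well is a separate problem.

**Parity among the Rejected.** The stronger criterion of *sufficiency* also equates success rates among rejected applicants. The normalization (2) changes those rates, and we leave open whether aware learners can achieve $\epsilon^{-2}$ in that case.

## 7 Conclusion

We determined the tradeoff between slack and regret for predictive parity enforced in every round under one-sided feedback. Good-and-exploratory policy elimination, combined with dilution, attains the optimal exponents. The cost of slack $\epsilon$ is cubic in $1/\epsilon$ for blind learners and quadratic for learners who may use the group while they explore.

## Appendix A: Proof Details

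### A.1 Proof of Theorem 1

For independent $X_t\in[0,1]$ and $\eta\in(0,1]$, with probability at least $1-2e^{-L}$,
$$\Big|\sum_t(X_t-\mathbb EX_t)\Big|\le\eta\sum_t\mathbb EX_t^2+\frac L\eta.\tag{3}$$
This follows from Markov's inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$.

**Lemma 4 (Estimation Error).** *With probability at least $1-\delta$, both of the following hold.*

*(i) $|\hat A_g(\pi)-A_g(\pi)|\le\xi$ for all $g$ and all $\pi\in\Delta(\mathcal H)$.*

*(ii) In every completed epoch $k$, $|\hat Q_\phi(\pi)-\mathbb E[\pi\phi]|\le e_k$ for all $\pi\in\Pi_k$ and each of the $G+2$ functions $\phi$ used by DPE.*

*Proof.* We prove each deviation bound for all $h\in\mathcal H$. It then extends to $\Delta(\mathcal H)$, because its left side is convex in the policy and its right side is affine.

By Hoeffding's inequality, (i) fails with probability at most $2G|\mathcal H|e^{-L}$.

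*Coverage.* The function $w_{j-1}$ is fixed before survey batch $j$. By (3) with $\eta=1/2$, outside an event of probability $2|\mathcal H|e^{-L}$,
$$\big|\hat{\mathbb E}_j[\pi w_{j-1}]-\mathbb E[\pi w_{j-1}]\big|\le\tfrac12\mathbb E[\pi w_{j-1}]+\tfrac2M\qquad\text{for all }\pi\in\Delta(\mathcal H).$$
For $\pi\in\Pi_k$, the choice of $\mu_j$ then gives
$$\mathbb E[\pi w_M]\le\mathbb E[\pi w_{j-1}]\le2\hat{\mathbb E}_j[\mu_jw_{j-1}]+\tfrac4M\le3\mathbb E[\mu_jw_{j-1}]+\tfrac8M.$$
Put $N_0=0$. Since $u\le\log_2(1+u)$ on $[0,1]$, we have pointwise
$$\sum_{j=1}^M\mu_jw_{j-1}\le\sum_{j=1}^M\frac{\mu_j}{1+N_{j-1}}\le\sum_{j=1}^M\log_2\frac{1+N_j}{1+N_{j-1}}\le k+1.$$
Averaging over $j$ yields
$$\mathbb E[\pi w_M]\le(3k+11)/M\qquad\text{for all }\pi\in\Pi_k.\tag{4}$$

*Measurement.* Condition on the history through the survey, and write $w=w_M$ and $N=N_M$. Then $\hat Q_\phi(h)$ has mean $\mathbb E[Nwh\phi]$. As $0\le1-Nw\le2w$, its bias is at most $2\mathbb E[wh]$.

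The quantity $ML\,\hat Q_\phi(h)$ is a sum of independent $[0,1]$-valued variables, one per measurement round. Their second moments total at most $ML\,\mathbb E[Nw^2h]\le ML\,\mathbb E[wh]$. By (3) with $\eta=1$, outside an event of probability $2(G+2)|\mathcal H|e^{-L}$,
$$|\hat Q_\phi(\pi)-\mathbb E[\pi\phi]|\le3\mathbb E[w\pi]+1/M\qquad\text{for all }\pi\in\Delta(\mathcal H)\text{ and all }\phi.$$
By (4), this is at most $(9k+34)/M$ on $\Pi_k$. A completed epoch has $4^k\le T$, so $9k+34\le\ell$.

There are at most $T$ completed segments, counting the initial period, the survey batches and the measurement phases. Each fails with probability at most $4G|\mathcal H|e^{-L}\le\delta/T$. ∎

For the rest of this subsection we work on the event of Lemma 4. Statements about $\Pi_k$ refer to sets formed before time $T$ runs out.

**Lemma 5 (Surviving Policies).** *The fallback is never triggered, and every $\pi\in\Pi_k$ satisfies:*

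*(i) $A_g(\pi)\ge\rho/2$ for all $g$;*

*(ii) $S(\pi)\le\gamma+48e_k/\rho$ if $k\le k_*$, and $S(\pi)\le\gamma+\epsilon$ if $k>k_*$;*

*(iii) $R(\pi)\ge R(\pi_*)-8e_{k-1}$ if $k\ge k_*+2$.*

*Proof.* Lemma 4(i) shows that $\pi_0,\pi_*\in\Pi_1$ and that $A_g\ge\rho-2\xi\ge\rho/2$ on $\Pi_1$. This proves (i).

For $\pi\in\Pi_k$,
$$|\hat P_g(\pi)-P_g(\pi)|\le\frac{e_k+P_g(\pi)\,\xi}{\hat A_g(\pi)}\le s_k.$$
Let $v_*$ be the largest grid point not exceeding $\min_gP_g(\pi_*)$. All values $P_g(\pi_*)$ lie in $[v_*,v_*+\gamma+\epsilon/4]$, so $(\pi_*,v_*)$ passes every fairness test.

Any policy passing the fairness test of epoch $k$ has
$$S(\pi)\le\gamma+\epsilon/4+4s_k=\gamma+(16\xi+8e_k)/\rho.$$
For $k<k_*$ we have $\xi<e_k$, so the excess over $\gamma$ is at most $24e_k/\rho=48e_{k+1}/\rho$. For $k=k_*$ it is at most $24\xi/\rho<\epsilon$. The claim for $\Pi_1$ is trivial because $e_1\ge1$. Since the sets are nested, (ii) follows.

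Let $\pi^\circ$ maximize $R$ over $\Pi_{k_*+1}$, so that $R(\pi^\circ)\ge R(\pi_*)$. On $\Pi_k$ we have $|\hat R-R|\le2e_k$. By induction, $\pi^\circ$ passes every reward test. Any policy passing the reward test of epoch $k$ therefore has reward at least $R(\pi^\circ)-8e_k$. This proves (iii) and shows that no candidate set is empty. ∎

**Lemma 6 (Dilution).** *For $k\le k_*$ and $\mu\in\Pi_k$, the policy $\tilde\mu$ is admissible in either mode.*

*Proof.* In both modes,
$$P_g(\tilde\mu)=(1-\theta_g)P_g(\pi_0)+\theta_gP_g(\mu),$$
where $\theta_g$ is the share of $A_g(\tilde\mu)$ contributed by the term containing $\mu$.

In the plain mode, $A_g(\tilde\mu)\ge(1-\lambda_k)\rho\ge\rho/2$. Hence $\theta_g\le2\lambda_k/\rho\le\epsilon/2$. Each $P_g$ moves by at most $\epsilon/2$ from its baseline value, so $S(\tilde\mu)\le\gamma+\epsilon$.

In the normalized mode, fix $g$ and write $\beta=\beta_k$. Put $r_0=A_g(\pi_0)/\hat A_g(\pi_0)$ and $r=A_g(\mu)/\hat A_g(\mu)$. Both lie within $\nu=\xi/(\rho-\xi)\le\epsilon/31$ of $1$. Consequently,
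$$A_g(\tilde\mu)=(\rho-\xi)\big((1-\beta)r_0+\beta r\big)\ge\rho-2\xi\ge\rho/2,$$
$$|\theta_g-\beta|=\frac{\beta(1-\beta)|r-r_0|}{(1-\beta)r_0+\beta r}\le\frac{\nu}{2(1-\nu)}\le\frac\epsilon{60}.$$
The difference between the largest and smallest coordinates of a vector is a convex function. Lemma 5(ii) thus gives
$$S(\tilde\mu)\le(1-\beta)S(\pi_0)+\beta S(\mu)+\frac\epsilon{30}\le\gamma+\frac{48\beta e_k}\rho+\frac\epsilon{30}=\gamma+\frac\epsilon2+\frac\epsilon{30}.\qquad∎$$

*Proof of Theorem 1.* Every deployed policy is admissible by Assumption 1 and Lemmas 5 and 6. It remains to bound the regret, which is at most $1$ per round. Epoch $k$ lasts $4^kL(1+1/\lambda_k)$ rounds, and $2^{k_*}<2\ell/\xi$.

- The initial period and epoch $k_*+1$ together last $O(\ell^2L/\xi^2)$ rounds.
- In the plain mode, $1/\lambda_k=O(1/(\rho\epsilon))$. Epochs $1,\dots,k_*$ therefore last $O(\ell^2L/(\rho\epsilon\xi^2))$ rounds.
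- In the normalized mode, $1/\lambda_k\le9e_k/(\rho\xi)$. These epochs last at most $\sum_{k\le k_*}18\cdot2^k\ell L/(\rho\xi)\le72\ell^2L/(\rho\xi^2)$ rounds.

By Lemma 5(iii), an epoch $k\ge k_*+2$ costs at most $2\cdot4^kL\cdot8e_{k-1}=32\ell L2^k$. If $K$ is the last such epoch to begin, then $4^{K-1}L\le T$. These epochs cost at most $128\ell\sqrt{TL}$ in total.

Substituting $\xi=\rho\epsilon/32$ and $\ell=O(\log T)$ gives the regret bounds. Finally, only (2) can leave $\Delta(\mathcal H)$, and it is not used after epoch $k_*$. ∎

### A.2 Proof of Theorem 2

All our hard instances contain $2d$ *paired features* $(i,\pm1)$, for $i=1,\dots,d$, each of mass $1/(4d)$. Given a hidden vector $\omega\in\{\pm1\}^d$, we call $(i,\omega_i)$ *matched* and $(i,-\omega_i)$ *unmatched*.

Write $\pi(i,\pm1)$ for the acceptance probability given that feature, and set
$$n=\frac1d\sum_i\big(\pi(i,1)+\pi(i,-1)\big),\qquad n'=\frac1d\sum_i\pi(i,-\omega_i).$$
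The policy accepts paired features of total mass $n/4$. We say that it *guesses* $\omega$ if $n\ge1/27$ and $n'\le n/4$.

We use the standard bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$ on the Bernoulli divergence. The next lemma is a stopped form of Fano's argument.

**Lemma 7 (No Early Exit).** *Let the distributions $\mathbb D_\omega$ satisfy Assumption 1. Let $\mathbb D_\varnothing$ be a reference distribution and $\mathcal Q$ a set of policies, neither depending on $\omega$. Suppose that, for every $\omega$:*

*(i) under any policy in $\mathcal Q$, the law of one round's observation under $\mathbb D_\omega$ has KL divergence at most $\kappa$ from its law under $\mathbb D_\varnothing$;*

*(ii) every policy available to the learner that lies outside $\mathcal Q$ and is admissible under $\mathbb D_\omega$ guesses $\omega$.*

*If $T_1\le T$ and $(T_1-1)\kappa<d/2000$, then for every $(\epsilon,1/8)$-fair learner there is an $\omega$ with*
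$$\Pr\nolimits_\omega[\pi_1,\dots,\pi_{T_1}\in\mathcal Q]\ge1/8.$$

*Proof.* Fix a policy with $n\ge1/27$ and draw $\omega$ uniformly. Then $dn'$ has mean $dn/2$, and it is a sum of independent terms whose squared ranges total at most $dn$. By Hoeffding's inequality, the policy guesses $\omega$ with probability at most $e^{-dn/8}\le e^{-d/216}$. It cannot guess both $\omega$ and $-\omega$. The probability is therefore at most $p_0=\min\{1/2,e^{-d/216}\}$.

Let $\tau$ be the first round with $\pi_\tau\notin\mathcal Q$. Stop the transcript immediately after $\pi_{\min\{\tau,T_1\}}$ is announced. Consider the joint law of a uniform $\omega$ and this transcript, with data drawn either from $\mathbb D_\omega$ or from $\mathbb D_\varnothing$. By (i) and the chain rule, the divergence of the first law from the second is less than $d/2000$.

Let $E$ be the event that $\tau\le T_1$ and $\pi_\tau$ guesses $\omega$. Under the second law, the transcript is independent of $\omega$, so $E$ has probability at most $p_0$. If $E$ had probability at least $3/4$ under the first law, data processing would bound the divergence below by
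$$\mathrm{kl}(3/4,p_0)\ge\max\{1/8,\ d/288-\ln2\}\ge d/2000,$$
a contradiction. Hence $\Pr_\omega[E]<3/4$ for some $\omega$.

By (ii), leaving $\mathcal Q$ by round $T_1$ implies either $E$ or an inadmissible policy. It therefore has probability at most $3/4+1/8$. ∎

*Proof of Theorem 2.* Add a feature $o$ of mass $1/2$. Let $\pi_0$ accept only $o$, and let $h_\omega$ accept $o$ and the matched features. The class consists of these policies and the two constants.

**(a)** Let the group be uniform and independent of $(x,y)$. Put $y=1$ at $o$. Give matched and unmatched features label means $1/2+\zeta$ and $1/2-\zeta$, where $\zeta=\frac15\min\{1,\sqrt{d/T}\}$. Both $\pi_0$ and $h_\omega$ lie in $\mathcal F(0,\rho)$, and $h_\omega$ maximizes $R$ over all policies. Thus
$$\mathrm{Reg}_T\ge Z:=\frac{\zeta}{2d}\sum_{t,i}(1-\omega_if_{t,i}),\qquad f_{t,i}=\pi_t(i,1)-\pi_t(i,-1).$$

Flipping $\omega_i$ changes the law of $T$ fully labeled examples by KL divergence at most $10T\zeta^2/d\le2/5$. By Pinsker's inequality, the total variation distance is at most $1/2$. For uniform $\omega$, it follows that $\mathbb E[\omega_if_{t,i}]\le1/2$.

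Some $\omega$ therefore has $\mathbb E_\omega Z\ge T\zeta/4$. Since $0\le Z\le T\zeta$, we get $\Pr_\omega[Z\ge T\zeta/8]\ge1/8$.

**Instances for (b) and (c).** Split $o$ evenly between the groups, with label means $3/4$ in Group 1 and $3/4-\gamma$ in Group 2. All paired features belong to Group 1. Let $\zeta=24\epsilon\le0.12$. A paired feature has label mean $3/4+\zeta$ if it is *raised*, and $3/4$ otherwise.

We raise no features in $\mathbb D_\varnothing$, all paired features in $\mathbb D_+$, and the unmatched ones in $\mathbb D_\omega$. Assumption 1 holds in every case. Let $b$ be the acceptance probability at $o$ in Group 1. Under $\mathbb D_\omega$,
$$S(\pi)=\gamma+\frac{\zeta n'}{b+n}\ge\gamma+8\epsilon n'.\tag{5}$$
Under $\mathbb D_+$, the same formula holds with $n$ in place of $n'$. Also, $\mathrm{kl}(3/4+\zeta,3/4)\le3072\epsilon^2$.

**(b)** Let $T_1=\min\{T,\lceil10^{-4}\epsilon^{-2}\rceil\}$. Under $\mathbb D_+$, admissibility forces $n\le1/8$. The laws of the first $T_1-1$ examples under $\mathbb D_+$ and $\mathbb D_\varnothing$ are within total variation $1/2$. So under $\mathbb D_\varnothing$, the first $T_1$ policies all have $n\le1/8$ with probability at least $3/8$.

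Under $\mathbb D_\varnothing$, accepting everybody lies in $\mathcal F(\gamma,\rho)$ and maximizes $R$ over all policies. Every round has regret at least $(2-n)/8\ge0$. On the event above, $\mathrm{Reg}_T\ge T_1/5$.

**(c)** Take $\mathcal Q=\{\pi:n\le1/2\}$. By (5), an admissible policy outside $\mathcal Q$ has $n'\le1/8\le n/4$, so it guesses $\omega$. Condition (i) of Lemma 7 holds with $\kappa=384\epsilon^2$. If $T\le10^{-6}d/\epsilon^2$, the lemma applies with $T_1=T$.

Finally, $h_\omega\in\mathcal F(\gamma,\rho)$, and each $\pi\in\mathcal Q$ has
$$R(h_\omega)-R(\pi)\ge\frac{1-n}8-\frac{\zeta n'}2\ge\frac1{32}.$$
Hence $\mathrm{Reg}_T\ge T/32$ with probability at least $1/8$ for some $\omega$. ∎

### A.3 Proof of Theorem 3

**The instances.** Use the paired features and two further features, $o$ and $\star$. Set $\zeta=10\epsilon$ and define $\mathbb D_\omega$ by the following table.

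| Feature | Mass | Share in Group 1 | Label mean in Group 1 | Label mean in Group 2 |
|---|---|---|---|---|
| $o$ | $\frac14$ | $\frac14$ | $\frac{12}{24}+\frac\gamma4$ | $\frac{12}{24}-\frac{3\gamma}4$ |
| $\star$ | $\frac14$ | $\frac14$ | $\frac{21}{24}+\frac\gamma4$ | $\frac{17}{24}-\frac{3\gamma}4$ |
| each matched | $\frac1{4d}$ | $\frac34$ | $\frac{13}{24}+\frac\gamma4$ | $\frac9{24}-\frac{3\gamma}4$ |
| each unmatched | $\frac1{4d}$ | $\frac34$ | $\frac{13}{24}+\frac\gamma4+\zeta$ | $\frac9{24}-\frac{3\gamma}4-3\zeta$ |

Let $\mathbb D_\varnothing$ be given by the same table with $\zeta=0$. The baseline $\pi_0$ accepts only $o$, and $h_\omega$ accepts $\star$ and the matched features. The class consists of these policies and the two constants.

**Unfairness and reward in closed form.** For a blind policy, write $b=\pi(o)$, $u=\pi(\star)$ and $W=b+u+n$. Put
$$X=16A_1=b+u+3n,\qquad Y=16A_2=3b+3u+n.$$
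When $W>0$, the table gives
$$P_1=\frac12+\frac\gamma4+\frac{9u+3n}{24X}+\frac{3\zeta n'}X,\qquad P_2=\frac12-\frac{3\gamma}4+\frac{15u-3n}{24Y}-\frac{3\zeta n'}Y.$$
Expanding the products shows that
$$(9u+3n)Y-(15u-3n)X=12\big[(u-n)^2+b(u+n)\big].$$
Hence
$$S(\pi)=\gamma+\frac{(u-n)^2+b(u+n)}{2XY}+3\zeta n'\Big(\frac1X+\frac1Y\Big).\tag{6}$$

Every paired feature has overall label mean exactly $1/2$. The features $o$ and $\star$ have overall means $1/2-\gamma/2$ and $3/4-\gamma/2$. Therefore
$$R(\pi)=\Big(\frac12-\gamma\Big)\frac u4-\frac{\gamma b}4.\tag{7}$$

The baseline has $(b,u,n,n')=(1,0,0,0)$, and $h_\omega$ has $(0,1,1,0)$. By (6), both lie in $\mathcal F(\gamma,1/16)$. By (7), $h_\omega$ maximizes $R$ over all blind policies. Thus Assumption 1 holds, and no round has negative regret.

**Admissible policies lie in two regions.** Since $X+Y=4W$, we have $XY\le4W^2$ and $1/X+1/Y\ge1/W$. By (6), every admissible blind policy satisfies
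$$\frac{(u-n)^2+b(u+n)}{8W^2}+\frac{30\epsilon\,n'}W\le\epsilon.\tag{8}$$
Let $\mathcal Q$ be the set of blind policies with $u+n\le32\epsilon$. There are two cases.

- **Case $u+n\le b$.** Here $W\le2b$, so (8) gives $(u+n)/(32b)\le\epsilon$. As $b\le1$, the policy lies in $\mathcal Q$.
- **Case $u+n>b$.** Here $u+n>W/2$, while (8) gives $|u-n|\le\sqrt{8\epsilon}\,W\le W/5$. Hence $n\ge3W/20$. Also by (8), $n'\le W/30\le n/4$. The acceptance floor gives $W/4=A_1+A_2\ge1/16$, so $n\ge3/80\ge1/27$. The policy guesses $\omega$.

This verifies condition (ii) of Lemma 7.

**Policies in $\mathcal Q$ learn slowly.** The distributions $\mathbb D_\omega$ and $\mathbb D_\varnothing$ share the law of $z$ and differ only in the labels of unmatched features. A policy in $\mathcal Q$ observes such a label with probability at most $n/4\le8\epsilon$.

Each reference mean $q$ at a paired feature has $q(1-q)\ge1/5$. An observed label therefore contributes divergence at most $5(3\zeta)^2=4500\epsilon^2$. Condition (i) of Lemma 7 holds with $\kappa=36000\epsilon^3$.

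**The regret.** Take $T_1=\min\{T,\lceil10^{-8}d/\epsilon^3\rceil\}$, so that $(T_1-1)\kappa<d/2000$. By Lemma 7, for some $\omega$ the first $T_1$ policies all lie in $\mathcal Q$ with probability at least $1/8$. By (7), each such round costs at least
$$\frac14\Big(\frac12-\gamma\Big)(1-32\epsilon)\ge\frac1{10}.$$
Since no round has negative regret, $\Pr_\omega[\mathrm{Reg}_T\ge T_1/10]\ge1/8$ and $\mathbb E_\omega[\mathrm{Reg}_T]\ge T_1/80$. ∎
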